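# The Price of Optimism: Tight Approximation Bounds for 0-1 Problems under Optimistic Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 0-1 minimization problems under the optimistic budgeted uncertainty of Guillaume, Kasperski and Zieliński. Nominal costs are nonnegative, and each deviation is at most $\rho$ times the nominal cost. For all $\beta\ge1$ and rational $\rho>0$ we determine the best ratio that can be derived, in general, from a $\beta$-approximation algorithm for the nominal problem. For an exact nominal algorithm this ratio is $(1+\sqrt{1+\rho})/2$, which is below $1.208$ whenever the intervals contain no negative costs. Any fixed improvement requires exponentially many oracle calls and is NP-hard for an explicit problem. Under the Small-Set Expansion Hypothesis, the bound for $\beta=1$ is tight already for minimum $s-t$ cut. For linear programming the threshold is $1+\rho$, unless P = NP. We also prove that the optimistic continuous knapsack problem, whose complexity was left open, is NP-hard.

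**Keywords:** Robustness · Budgeted uncertainty · Approximation · Oracle complexity

## 1 Introduction

This paper is concerned with the following problem with uncertain costs:

$$\min_{\mathbf x\in\mathbb X}\;F(\mathbf x),\qquad F(\mathbf x)=\hat{\mathbf c}^T\mathbf x+\min_{\boldsymbol\delta\in\Phi}\sum_{j\in[n]}\delta_j\Delta_jx_j. \tag{1}$$

Here $\Phi=\{\boldsymbol\delta\in\{0,1\}^n:\sum_j\delta_j=\Gamma\}$, and the cost of item $j$ belongs to $[\hat c_j-\Delta_j,\hat c_j+\Delta_j]$. The data are rational. Except in Sect. 7, $\mathbb X$ is a nonempty subset of $\{0,1\}^n$. We write $k=n-\Gamma$, so that $F$ charges all the deviations $\Delta_jx_j$ except the $k$ largest. We assume throughout that

$$\hat c_j\ge0,\qquad 0\le\Delta_j\le\rho\,\hat c_j,\qquad j\in[n], \tag{2}$$

and we put $\kappa=1+\rho$. For $\rho=1$, assumption (2) only says that no interval contains a negative cost. The *nominal problem* is to minimize a given nonnegative linear function over $\mathbb X$.

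Replacing the inner minimum in (1) by a maximum gives the pessimistic model of Bertsimas and Sim [4]. A main reason for its popularity is a general theorem [3]: a $\beta$-approximation algorithm for the nominal problem yields a $\beta$-approximation algorithm for the pessimistic one, whatever $\mathbb X$ is.

The optimistic model (1) was introduced by Guillaume, Kasperski and Zieliński [11] to reduce conservatism. They proved hardness for problems with many uncertain constraints and gave dedicated algorithms for shortest paths and the 0-1 knapsack problem. They left open the complexity of the continuous knapsack problem and suggested aggregating the two points of view. Their paper contains no counterpart of the theorem from [3].

The limiting case $\hat{\mathbf c}=\mathbf 0$, which (2) excludes, is interdiction with unit deletion costs. It has been approached by Lagrangian relaxation [5, 7]. For cuts this gives a pseudoapproximation that may exceed the budget [5], while true approximation is roughly as hard as for the densest subgraph problem with a size constraint [6]. Under (2), ignoring the deviations gives the ratio $\beta\kappa$.

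We prove the missing counterpart and show that it is exact. The optimal ratio is

$$R(\beta,\rho)=\begin{cases}\left(\dfrac1\beta-\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{-1}&\text{if }1\le\beta\le1+1/\sqrt\kappa,\\[3mm] 1+(\beta-1)\kappa&\text{if }\beta\ge1+1/\sqrt\kappa.\end{cases} \tag{3}$$

In particular, $R(1,\rho)=(1+\sqrt{1+\rho})/2$. The upper bound (Sects. 2 and 3) comes from replacing an optimistic constraint by one linear inequality, with no additional variables. It extends to mixtures of optimism and pessimism. Matching lower bounds are given in Sects. 5 and 6. Section 7 shows that continuous variables make the problem harder to approximate and answers the knapsack question from [11].

## 2 Linearizing an Optimistic Constraint

In this section we approximate the constraint $F(\mathbf x)\le C$, where $C>0$, by the inequality $\mathbf w(C)^T\mathbf x\le1$, where

$$w_j(C)=\max\left\{\frac{\hat c_j}{C},\ \frac{\hat c_j+\Delta_j}{C+k\Delta_j}\right\},\qquad j\in[n]. \tag{4}$$

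Informally, $1/w_j(C)$ is the number of copies of item $j$ whose optimistic cost equals $C$. Drawing a hyperplane through such intercepts is the idea behind the cuts of Tuy [17] and Balas [2]. What we need is a sharp bound on how much the hyperplane cuts off.

Let $t_0=1/(1+\sqrt\kappa)$ and define

$$h(t)=\begin{cases}\dfrac{\kappa t}{1+\rho t}&\text{if }0\le t\le t_0,\\[3mm] t+\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}&\text{if }t\ge t_0.\end{cases}$$

The function $\kappa t/(1+\rho t)$ is concave, and the second piece is its tangent at $t_0$. Hence $h$ is concave, $h(0)=0$, the slope of $h$ is everywhere at least 1, and

$$h(t)\ge\max\{t,\ \kappa t/(1+\rho t)\},\qquad t\ge0. \tag{5}$$

Since $1/h(t_0)=1+1/\sqrt\kappa$, solving $h(t)=1/\beta$ on the appropriate piece gives

$$h\big(1/R(\beta,\rho)\big)=1/\beta. \tag{6}$$

**Theorem 1.** *Assume (2), and let $C>0$, $\mathbf w=\mathbf w(C)$ and $\mathbf x\in\{0,1\}^n$. Then:*

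*(i) $\mathbf w^T\mathbf x\le1$ implies $F(\mathbf x)\le C$, and $\mathbf w^T\mathbf x<1$ implies $F(\mathbf x)<C$;*

*(ii) $\mathbf w^T\mathbf x\le h(F(\mathbf x)/C)$.*

*Proof.* (i) Let $\theta$ be the $k$th largest of the numbers $\Delta_jx_j$, or the largest one if $k=0$. Then

$$F(\mathbf x)+k\theta=\sum_{j\in[n]}\big(\hat c_j+\min\{\Delta_j,\theta\}\big)x_j.$$

As a function of $\theta$, the ratio $(\hat c_j+\min\{\Delta_j,\theta\})/(C+k\theta)$ is monotone on $[0,\Delta_j]$ and nonincreasing afterwards. It is therefore at most $w_j$. Thus $F(\mathbf x)+k\theta\le(C+k\theta)\,\mathbf w^T\mathbf x$, which proves both implications.

(ii) Take a minimizer $\boldsymbol\delta$ in (1) and let $E=\{j:\delta_j=0\}$, so $|E|=k$. Write $F(\mathbf x)/C=t_1+t_2$, where

$$t_1=\frac1C\sum_{j\in E}\hat c_jx_j,\qquad t_2=\frac1C\sum_{j\notin E}(\hat c_j+\Delta_j)x_j.$$

By (4), $\sum_{j\notin E}w_jx_j\le t_2$. Together with (5), this settles the case $k=0$.

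Let $k\ge1$. For $j\in E$ put $y_j=k\hat c_j/C$ and write $\Delta_j=\sigma\hat c_j$ with $\sigma\in[0,\rho]$. Then

$$kw_j=\max\left\{y_j,\ \frac{(1+\sigma)y_j}{1+\sigma y_j}\right\}.$$

The last fraction is monotone in $\sigma$, so (5) gives $kw_j\le h(y_j)$. As $x_j\in\{0,1\}$ and $h(0)=0$, Jensen's inequality yields

$$\sum_{j\in E}w_jx_j\le\frac1k\sum_{j\in E}h(y_jx_j)\le h\Big(\frac1k\sum_{j\in E}y_jx_j\Big)=h(t_1).$$

Finally, $h(t_1)+t_2\le h(t_1+t_2)$, because the slope of $h$ is at least 1. $\square$

Theorem 1 can be applied to each row of the model from [11] separately. Using (6) with $\beta=1$, we obtain the following result.

**Corollary 1.** *Consider a 0-1 problem with optimistic constraints $F_i(\mathbf x)\le b_i$, $i\in[m]$, where $b_i>0$ and each $F_i$ has the form (1) and satisfies (2). Replace each constraint by its linearization (4) with $C=b_i$. Every feasible solution to the new problem is feasible in the original one. Every $\mathbf x\in\mathbb X$ with $F_i(\mathbf x)\le b_i/R(1,\rho)$ for all $i\in[m]$ is feasible in the new problem.*

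The factor does not depend on the number of constraints or on their budgets.

## 3 Approximating the Problem

A *$\beta$-oracle* receives a rational vector $\mathbf w\ge\mathbf 0$ and returns $\mathbf x\in\mathbb X$ with $\mathbf w^T\mathbf x\le\beta\min_{\mathbf y\in\mathbb X}\mathbf w^T\mathbf y$. Let $OPT$ be the optimal value of (1).

**Theorem 2.** *Let $\mathbb X\subseteq\{0,1\}^n$ and assume (2), with the data scaled to integers. A solution with $F(\mathbf x)\le R(\beta,\rho)\cdot OPT$ can be found using $O(\log(2+\sum_j(\hat c_j+\Delta_j)))$ calls to a $\beta$-oracle and polynomial additional time.*

*Proof.* Write $R=R(\beta,\rho)$ and let $\mathbf x^*$ be optimal. Let $\mathbf x_C$ be the answer of the oracle to $\mathbf w(C)$. If $C>R\cdot OPT$, then Theorem 1(ii) and (6) give

$$\mathbf w(C)^T\mathbf x_C\le\beta\,\mathbf w(C)^T\mathbf x^*\le\beta\,h(OPT/C)<\beta\,h(1/R)=1.$$

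Hence $F(\mathbf x_C)<C$ by Theorem 1(i). So each call either finds a solution of value less than $C$ or certifies that $C\le R\cdot OPT$.

We maintain a solution of value $B$ and an integer $L\le R\cdot OPT$. Initially $L=0$ and the solution is any answer of the oracle. While $B>L$, we make a call with $C=\lceil(L+B)/2\rceil$. If $F(\mathbf x_C)<C$, we keep $\mathbf x_C$ and set $B=F(\mathbf x_C)$. Otherwise we set $L=C$. The values of $F$ are integers, so $B-L$ is at least halved in each step. At termination $B\le L\le R\cdot OPT$. $\square$

The algorithm does not need to know $\beta$ or $\rho$.

We now turn to the aggregation suggested in [11]. Let $P(\mathbf x)$ be the pessimistic cost with a budget $\Gamma'$, that is, $\hat{\mathbf c}^T\mathbf x$ plus the $\Gamma'$ largest numbers $\Delta_jx_j$. For rational $\alpha\in[0,1]$ consider the Hurwicz-type criterion $H=\alpha P+(1-\alpha)F$.

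**Corollary 2.** *Let $\mathbb X\subseteq\{0,1\}^n$ and assume (2). The minimum of $H$ can be approximated within $R(\beta,(1-\alpha)\rho)$ by at most $n+1$ runs of the algorithm from Theorem 2.*

*Proof.* By [3], $P(\mathbf x)$ is the minimum of $\Gamma'\pi+\sum_j(\hat c_j+[\Delta_j-\pi]_+)x_j$ over $\pi\in\{0,\Delta_1,\dots,\Delta_n\}$, where $[y]_+=\max\{0,y\}$. Hence

$$H(\mathbf x)=\min_\pi\big(\alpha\Gamma'\pi+F_\pi(\mathbf x)\big),$$

where $F_\pi$ has the form (1) with nominal costs $\hat c_j+\alpha[\Delta_j-\pi]_+$ and deviations $(1-\alpha)\Delta_j$. These data satisfy (2) with $(1-\alpha)\rho$ in place of $\rho$. Apply Theorem 2 to every $F_\pi$ and return the solution with the least $H$. The constants $\alpha\Gamma'\pi$ are nonnegative, so they do not increase the ratio. $\square$

Since $R(\beta,0)=\beta$, the case $\alpha=1$ gives the guarantee of [3]. For $\Gamma'=0$ the criterion $H$ is itself of the form (1). By Sect. 5, for $\alpha<1$ no smaller ratio holds for all pairs of budgets.

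## 4 A Small Example

Consider a network made of three disjoint $s-t$ paths, with 13 arcs in total. Let $\Gamma=11$, so $k=2$.

| Path | Arcs | $(\hat c_j,\Delta_j)$ | Nominal cost | Worst-case cost | $F$ | Length under $\mathbf w(170)$ |
|---|---|---|---|---|---|---|
| 1 | 10 | $(10,10)$ | 100 | 200 | 180 | $20/19$ |
| 2 | 1 | $(170,0)$ | 170 | 170 | 170 | $1$ |
| 3 | 2 | $(55,55)$ | 110 | 220 | 110 | $11/14$ |

The nominal problem selects the first path and the strictly robust problem selects the second. Both are more than 50% above the optimum of (1). A call with $C=170$ returns the third path. The weights (4) charge small deviations almost in full and discount large ones, which are more likely to be among the $k$ exempt deviations.

Here $\rho=1$. For this value, nominal ratios $1$, $3/2$ and $2$ lead to the guarantees $1.208$, $2.02$ and $3$, compared with $2$, $3$ and $4$ when the deviations are ignored.

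## 5 Optimality of the Ratio

In this section we show that (3) cannot be improved. Hiding a random solution from an oracle is a standard technique (see, e.g., [16]). The use of list decoding to turn such an argument into NP-hardness is due to Dobzinski and Vondrák [9].

**Theorem 3.** *Fix a rational $\rho>0$, $\beta\ge1$ and $\epsilon>0$, and let $R=R(\beta,\rho)$.*

*(i) Suppose that a randomized algorithm accesses $\mathbb X$ only through a $\beta$-oracle and, on every instance satisfying (2), returns an $(R-\epsilon)$-approximate solution to (1) with probability at least $1/2$. Then it makes $2^{\Omega(n)}$ calls in the worst case.*

*(ii) There is a 0-1 problem whose nominal version has a polynomial $\beta$-approximation algorithm and for which (1), under (2), is NP-hard to approximate within $R-\epsilon$.*

*For $\beta=1$ both statements hold even if the nominal algorithm is exact for costs of arbitrary sign.*

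### 5.1 The Construction

Choose dyadic rationals $a,a'\in(0,1)$ with $a+a'\ge1/\beta$, taking $a+a'=1$ if $\beta=1$. Put $\gamma=\kappa-\rho a$, so $1<\gamma<\kappa$. The choice can be made so that

$$\frac{\gamma}{a+a'\gamma}=\Big(a'+\frac a{\kappa-\rho a}\Big)^{-1}>R-\epsilon. \tag{7}$$

Indeed, let $a$ tend to $\min\{\sqrt\kappa/(\sqrt\kappa+1),\,1/\beta\}$ and let $a+a'$ tend to $1/\beta$. If the first term attains the minimum, then $\gamma$ tends to $\sqrt\kappa$ and the expression in parentheses tends to $1/\beta-(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Otherwise it tends to $1/(\beta\kappa-\rho)$. In both cases the limit is $1/R$.

Let $\mu=\min\{a,a',1-a,1-a'\}$. For a small rational $\zeta>0$ and a large integer $N$, put $d=\lceil12\zeta N/\mu\rceil$. There are $n=2N$ items, split into blocks $U$ and $V$ of size $N$. Items of $U$ have $(\hat c_j,\Delta_j)=(1,\rho)$ and items of $V$ have $(\hat c_j,\Delta_j)=(\gamma,0)$. Let $k=\lfloor aN\rfloor$.

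Let $\mathbb X_0$ consist of all 0-1 vectors within Hamming distance $d$ of the characteristic vector $\mathbf 1_U$ or of $\mathbf 1_V$. A linear function can be minimized over $\mathbb X_0$ by sorting. Both $F(\mathbf 1_U)$ and $F(\mathbf 1_V)$ are at least $\gamma N$, and changing one coordinate changes $F$ by at most $\kappa$. Hence

$$F(\mathbf x)\ge\gamma N-\kappa d,\qquad\mathbf x\in\mathbb X_0. \tag{8}$$

Define $z_j=a$ for $j\in U$ and $z_j=a'$ for $j\in V$. Given $\mathbf w$, order the items by nonincreasing $|w_j|$, breaking ties by index. A *test set* for $\mathbf w$ is the intersection of a prefix of this order, one of the blocks, and one of the sets $\{j:w_j\ge0\}$ and $\{j:w_j<0\}$. There are at most $8N$ nonempty test sets. We call $\mathbf x\in\{0,1\}^n$ *typical for $\mathbf w$* if

$$\Big|\sum_{j\in Q}(x_j-z_j)\Big|\le\zeta N\quad\text{for every test set }Q.$$

If $\mathbf x$ is typical for the all-ones vector $\mathbf 1$, then it contains at most $(a+\zeta)N$ items of $U$ and at most $(a'+\zeta)N$ items of $V$. Therefore

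$$F(\mathbf x)\le(a+a'\gamma)N+\kappa(2\zeta N+1). \tag{9}$$

By (7), we can fix $\zeta$ so that, for all large $N$, we have $d\le N$ and the ratio of the bounds (8) and (9) exceeds $R-\epsilon$. Consequently, *if $\mathbb X$ contains a vector typical for $\mathbf 1$, then no member of $\mathbb X_0$ is $(R-\epsilon)$-approximate.*

The next lemma shows that an oracle need not reveal a typical vector.

**Lemma 1.** *Assume that $\mathbf w\ge\mathbf 0$ or $\beta=1$. If $\mathbf x$ is typical for $\mathbf w$, then $\min_{\mathbf v\in\mathbb X_0}\mathbf w^T\mathbf v\le\beta\,\mathbf w^T\mathbf x$.*

*Proof.* Let $D$ consist of the first $d$ items in the order and let $\tau=\min_{j\in D}|w_j|$. For $j\in D$ put $y_j=1$ if $w_j<0$ and $y_j=0$ otherwise. Write

$$m_D=\sum_{j\in D}w_jy_j,\qquad Z=\sum_{j\notin D}w_jz_j.$$

The set $D$ is a disjoint union of four test sets. On each such set $Q$ the vector $\mathbf y$ is constant, and $\mathbf x$ differs from it in at least $\mu|Q|-\zeta N$ positions. Each such position increases the cost by $|w_j|\ge\tau$. Thus

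$$\sum_{j\in D}w_jx_j\ge m_D+\tau(\mu d-4\zeta N)\ge m_D+8\tau\zeta N.$$

For the remaining items,

$$\sum_{j\notin D}w_j(x_j-z_j)=\int_0^\tau\sum_{j\notin D,\ |w_j|>\theta}\operatorname{sgn}(w_j)(x_j-z_j)\,d\theta\ge-8\tau\zeta N,$$

because the inner sum runs over the difference of two prefixes, each of which splits into four test sets. Adding the two estimates gives $\mathbf w^T\mathbf x\ge m_D+Z$.

Obtain $\mathbf v,\mathbf v'\in\mathbb X_0$ from $\mathbf 1_U,\mathbf 1_V$ by replacing the coordinates in $D$ with $\mathbf y$. Then

$$\min\{\mathbf w^T\mathbf v,\mathbf w^T\mathbf v'\}\le\frac{a\,\mathbf w^T\mathbf v+a'\,\mathbf w^T\mathbf v'}{a+a'}=m_D+\frac Z{a+a'}.$$

If $\beta=1$, the right-hand side equals $m_D+Z$. If $\mathbf w\ge\mathbf 0$, then $m_D=0$ and the right-hand side is at most $\beta Z$. The lemma follows in both cases. $\square$

### 5.2 Proof of Theorem 3

(i) Draw $\mathbf x^*$ with independent coordinates, $\Pr(x_j^*=1)=z_j$, and let $\mathbb X=\mathbb X_0\cup\{\mathbf x^*\}$. The oracle returns the lexicographically first minimizer over $\mathbb X_0$ whenever this is a valid answer. Otherwise it returns $\mathbf x^*$, which is then optimal.

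Consider an algorithm making at most $T$ calls and fix its random choices. Run it with all answers taken from $\mathbb X_0$ as above. The queries and the output of this run do not depend on $\mathbf x^*$. By Hoeffding's inequality and the union bound, except with probability

$$16N(T+1)e^{-2\zeta^2N}+(1-\mu)^{2N}, \tag{10}$$

the vector $\mathbf x^*$ is typical for $\mathbf 1$ and for all the queries, and differs from the output.

In that event, Lemma 1 shows that the run on $\mathbb X$ is identical. Its output is either infeasible or a member of $\mathbb X_0$, so the algorithm fails. Averaging over its random choices, we conclude that (10) is at least $1/2$. Hence $T=2^{\Omega(N)}$.

(ii) Let $q$ be a power of two for which $aq$ and $a'q$ are integers. We use the following fact [12]. For fixed $q$ and $\zeta$ there are injective codes $\mathcal C:\{0,1\}^\nu\to[q]^N$, with $N$ polynomial in $\nu$, which can be encoded and list decoded in polynomial time. Given any word, the decoder lists all messages whose codewords agree with it in at least $(1+\zeta)N/q$ positions.

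An instance of our problem is specified by a 3-SAT formula with $\nu$ variables. We may add unused variables to make $N$ large. For an assignment $\sigma$, define $\mathbf x(\sigma)$ as follows. Its $i$th coordinate in $U$ is 1 if and only if $\mathcal C(\sigma)_i\le aq$. Its $i$th coordinate in $V$ is 1 if and only if $\mathcal C(\sigma)_i\le a'q$. Put

$$\mathbb X=\mathbb X_0\cup\{\mathbf x(\sigma):\sigma\text{ satisfies the formula}\}.$$

We claim that, given $\mathbf w$, all $\sigma$ for which $\mathbf x(\sigma)$ is not typical can be listed in polynomial time. Suppose that $\mathbf x(\sigma)$ fails on a test set $Q$, regarded as a subset of $[N]$. Then either the symbols mapped to 1 or those mapped to 0 exceed their proportional share of $Q$ by more than $\zeta N$. So some symbol occurs in $Q$ at least $(|Q|+\zeta N)/q$ times. Also, some symbol occurs outside $Q$ at least $(N-|Q|)/q$ times.

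Hence $\mathcal C(\sigma)$ agrees in at least $(1+\zeta)N/q$ positions with a word that is constant on $Q$ and constant outside $Q$. There are at most $8Nq^2$ such words, and decoding all of them proves the claim.

The nominal algorithm returns the best vector among $\mathbb X_0$ and the vectors $\mathbf x(\sigma)$ for the listed satisfying assignments. All other members of $\mathbb X$ are typical for $\mathbf w$. By Lemma 1 this is a $\beta$-approximation algorithm, and for $\beta=1$ it is exact for costs of any sign.

Finally, an $(R-\epsilon)$-approximation algorithm for (1) decides satisfiability. First compute the list for $\mathbf w=\mathbf 1$ and answer yes if it contains a satisfying assignment. Otherwise every satisfying assignment gives a vector typical for $\mathbf 1$. The formula is then satisfiable if and only if the approximate solution lies outside $\mathbb X_0$. $\square$

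## 6 The Minimum $s-t$ Cut Problem with Uncertain Costs

The problem in Theorem 3(ii) is artificial. We now show that a classical network problem has the same threshold, assuming the Small-Set Expansion Hypothesis (SSEH) [13].

Consider an edge-weighted graph on a node set $W$, scaled so that the weighted degrees sum to 1. Let $\operatorname{vol}(S)$ be the total weighted degree of $S\subseteq W$ and let $\omega(S)$ be the weight of the edges leaving $S$. We use the following consequence of the main theorem of [14]. Under SSEH, for every integer $q\ge2$ and all $\eta,M>0$ there is $\xi>0$ such that it is NP-hard to distinguish between the following cases:

- **Yes:** $W$ can be partitioned into $q$ sets $S_i$ with $\operatorname{vol}(S_i)=1/q$ and $\omega(S_i)\le\xi/q$.
- **No:** $\omega(S)\ge M\xi$ whenever $\eta\le\operatorname{vol}(S)\le1-\eta$.

In [14] the bound in the second case is the Gaussian isoperimetric profile, up to an arbitrarily small error. For these volumes it has order $\sqrt\xi$, which exceeds $M\xi$ when $\xi$ is small.

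**Theorem 4.** *Fix a rational $\rho>0$ and let $\mathbb X$ describe the $s-t$ cuts of an undirected multigraph. Under (2), problem (1) is approximable within $(1+\sqrt{1+\rho})/2$ in polynomial time. Assuming SSEH, every smaller constant ratio is NP-hard to achieve.*

*Proof.* The first claim follows from Theorem 2. For the second, choose a rational $a\in(0,1)$ close to $\sqrt\kappa/(\sqrt\kappa+1)$, with denominator $q$, and put $\gamma=\kappa-\rho a$. Take a small rational $\eta$ with $0<\eta<1-a$ and let $M=\kappa/\eta$.

Given a graph as above, let $K$ be the least multiple of $q$ with $K\ge|W|/\eta$. Put $n_v=\lfloor K\operatorname{vol}(\{v\})\rfloor$ for $v\in W$. For every $S\subseteq W$,

$$K(\operatorname{vol}(S)-\eta)\le\sum_{v\in S}n_v\le K\operatorname{vol}(S).$$

Add nodes $s$ and $t$. Join each $v$ to $t$ by $n_v$ parallel edges with data $(1,\rho)$, and to $s$ by one edge with data $(\gamma n_v,0)$. Each original edge has no deviation and costs $\eta K/\xi$ times its weight. Let $k=aK$. We denote by $F(S)$ the value of the cut whose source side is $S\cup\{s\}$.

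In the Yes case let $S$ be a union of $aq$ parts. At most $k$ uncertain edges are cut, so no deviation is charged. Since $\omega(S)\le\xi$,

$$F(S)\le\big(a+(1-a)\gamma+\eta\big)K.$$

In the No case there are three possibilities:

- If $\operatorname{vol}(S)<\eta$, the edges at $s$ give $F(S)\ge\gamma(1-2\eta)K$.
- If $\operatorname{vol}(S)>1-\eta$, the edges at $t$ give $F(S)\ge\kappa(1-2\eta)K-\rho aK$.
- Otherwise the original edges give $F(S)\ge\eta KM=\kappa K$.

So every cut has value at least $(\gamma-2\kappa\eta)K$. As $\eta\to0$ and $a\to\sqrt\kappa/(\sqrt\kappa+1)$, the ratio of the two bounds tends to $R(1,\rho)$, by the computation following (7). $\square$

## 7 Continuous Variables

### 7.1 Linear Programming

The proof of Theorem 1 uses the fact that the variables are binary. For polytopes, no fixed improvement over ignoring the deviations is possible unless P = NP.

**Theorem 5.** *Fix a rational $\rho>0$ and let $\mathbb X\subseteq[0,1]^n$ be a polytope given by linear constraints. Under (2), problem (1) is approximable within $1+\rho$ in polynomial time and is NP-hard to approximate within any smaller constant.*

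*Proof.* The upper bound follows from $\hat{\mathbf c}^T\mathbf x\le F(\mathbf x)\le\kappa\,\hat{\mathbf c}^T\mathbf x$.

For hardness we use Label Cover. An instance consists of a bipartite graph $(A,B,E)$ without isolated nodes, in which all nodes of $A$ have the same degree, and maps $\pi_{uv}:\Sigma_A\to\Sigma_B$ for $uv\in E$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. For every $\eta>0$ it is NP-hard to decide whether all edges can be satisfied or every labeling satisfies less than an $\eta^2$ fraction of them [1, 15].

Define $\mathbb X$ by nonnegativity and the constraints

$$\sum_{\sigma\in\Sigma_A}x_{u\sigma}=1\quad(u\in A),\qquad y_{v\tau}=\sum_{\sigma:\,\pi_{uv}(\sigma)=\tau}x_{u\sigma}\quad(uv\in E,\ \tau\in\Sigma_B).$$

If $\mathbb X$ is empty, the instance is not fully satisfiable, and this can be detected in polynomial time. The variables $x_{u\sigma}$ have data $(1,\rho)$, the variables $y_{v\tau}$ have data $(0,0)$, and $k=|A|$. Then $F=\kappa|A|-\rho T$, where $T$ is the sum of the $|A|$ largest values $x_{u\sigma}$. A labeling satisfying all edges gives $F=|A|$.

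Suppose that some feasible point has $T\ge2\eta|A|$. The values $x_{u\sigma}\ge\eta$ then sum to at least $\eta|A|$. Hence at least $\eta|A|$ nodes $u$ have a label $\sigma$ with $x_{u\sigma}\ge\eta$, and we assign such a label to each of them. Label each $v\in B$ at random according to $(y_{v\tau})_\tau$. Every edge at a chosen node $u$ is satisfied with probability at least $\eta$, so some labeling satisfies at least an $\eta^2$ fraction of the edges.

Therefore, in the second case of Label Cover, $F>(\kappa-2\rho\eta)|A|$ on $\mathbb X$. Since $\eta$ is arbitrary, the theorem follows. $\square$

### 7.2 Continuous Knapsack Problem

The problem left open in [11, Sect. 5.2] is

$$\max\Big\{\mathbf c^T\mathbf x:\ \sum_{j\in[n]}(\hat a_j+\delta_j\Delta_j)x_j\le b,\ \ \boldsymbol\delta\in\Phi,\ \ \mathbf x\in[0,1]^n\Big\}. \tag{11}$$

It is closely related to the continuous knapsack problem with a bounded number of positive variables, which de Farias and Nemhauser [8] proved NP-hard. The same kind of reduction applies here.

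**Theorem 6.** *Problem (11) is NP-hard, even if $\Delta_j=2$ for all $j\in[n]$.*

*Proof.* Given positive integers $s_1,\dots,s_n$, $k\le n$ and $b$, it is NP-complete to decide whether some $k$ of the numbers $s_j$ sum to $b$ [10]. Put $\hat a_j=s_j$, $c_j=s_j+1$, $\Delta_j=2$ and $\Gamma=n-k$. For a feasible pair $(\mathbf x,\boldsymbol\delta)$ let $y=\sum_j\delta_jx_j$. Then

$$\mathbf c^T\mathbf x=\sum_js_jx_j+\sum_j(1-\delta_j)x_j+y\le(b-2y)+k+y\le b+k.$$

The value $b+k$ is attained if and only if $y=0$, all $k$ variables with $\delta_j=0$ equal 1, and $\sum_js_jx_j=b$. Such a pair exists exactly when some $k$ of the numbers sum to $b$. $\square$

## 8 Conclusion

We have determined how much of a nominal approximation guarantee survives optimistic budgeted uncertainty in 0-1 minimization with bounded relative deviations. The pessimistic model preserves a ratio $\beta$. The optimistic model turns it into $R(\beta,\rho)$, and no general method does better. The same linearization handles any number of uncertain constraints, at the cost of tightening their right-hand sides by a factor of at most $R(1,\rho)$.

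Our lower bounds do not exclude better algorithms that use the structure of $\mathbb X$, such as the exact shortest path algorithm in [11]. We have not characterized the sets $\mathbb X$ that admit them. We have also not removed SSEH from Theorem 4, or found the optimal ratio in Corollary 2 when the two budgets are required to be equal.
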